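# Localizing global minimizers with continuous a priori information: the role of the optimal value

Claude

*Autonomous unpublished manuscript*

**Abstract** When the optimal value of a Lipschitz function is known, a partition-based algorithm can make its trial points accumulate only at global minimizers, without knowing the Lipschitz constant. We prove converses of this fact. They concern a priori information that depends continuously on the objective in the uniform norm, and all deterministic or randomized algorithms that obtain function values up to positive tolerances of their own choice. A single continuous parameter permits such convergence if and only if it is a strictly monotone function of the optimal value. Parameters that are smooth functions of finitely many continuous convex functionals permit it only if they determine the optimal value locally on an open dense set of objectives. No fixed number of continuous parameters that ignore additive constants permits it, even if they are chosen adaptively. These results follow from a theorem on arbitrary closed sets of objectives: if such convergence is possible on the set, then at most countably many optimal values occur in it in a way that survives small perturbations.

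**Keywords** Global optimization · Partition-based algorithm · A priori information · Everywhere dense convergence

## 1 Introduction

We study the problem

$$f^*=\min_{x\in\mathcal D} f(x), \tag{1}$$

where $\mathcal D\subset\mathbb R^n$ is a hyperrectangle with nonempty interior and $f$ is a Lipschitz function, observed at trial points $x_1,x_2,\dots$ We write $X^*(f)$ for the set of its global minimizers.

The convergence theory of Problem (1) offers two kinds of guarantee, see [4,13,15]. Methods such as DIRECT [5] generate trial points that are dense in $\mathcal D$. Methods that are given a Lipschitz constant can achieve

$$\lim_{k\to\infty} f(x_k)=f^*, \tag{2}$$

so that all accumulation points lie in $X^*(f)$. Borrowing a term from [16], we call (2) *localization*. Törn and Žilinskas [17] showed that dense sampling is necessary for convergence on all continuous functions. Stephens and Baritompa [16] extended this to deterministic and stochastic algorithms that use only local information on a sufficiently rich class, and showed that such algorithms cannot localize. A multiobjective version is in [11].

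Some global information is therefore needed. Liuzzi, Lucidi and Piccialli [8, Proposition 7] proved, for continuously differentiable objectives, that the single number $f^*$ is enough. Their second algorithm replaces $f^*$ by an estimate, and it samples densely. A known optimal value has also been exploited in bandit problems [1,10] and in Bayesian optimization [12].

Unlike the Lipschitz constant, $f^*$ changes little when $f$ is changed little in the uniform norm. Many other quantities share this stability: the range of $f$, its moments, its modulus of continuity at a given scale, or its distance from a class of models. Can some of them take the place of $f^*$? The density theorems do not decide this. Their proofs hide a well between the trial points, and the well may alter the information. Their conclusion also fails, since the differences between the minima of $f$ on the cells of a partition confine the search to one cell and say nothing about $f^*$.

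In this paper we answer the question for algorithms that obtain each function value up to a positive tolerance, which they may choose as small as they wish. Call the information $\Phi(f)$ *sufficient* if an algorithm that receives it exactly can localize every objective. We prove the following.

- A continuous scalar $\Phi$ is sufficient if and only if it is a strictly monotone function of $f^*$ (Theorem 2).
- Near an objective where a continuous vector $\Phi$ satisfies a constant-rank condition, $\Phi$ is sufficient if and only if it determines $f^*$ (Theorem 3). For smooth functions of finitely many continuous convex functionals, the condition holds on an open dense set (Proposition 3).
- If a fixed number of continuous parameters is sufficient, then each of their values leaves at most countably many *persistent* candidates for $f^*$, and objectives whose optimal value is such a candidate are dense (Theorem 4). No regularity is assumed, and the parameters may be chosen adaptively. In particular, they are never sufficient if they ignore additive constants (Corollary 2).

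The results also hold for information that is continuous only after a subcritical Sobolev norm is added to the uniform norm. They fail for the Sobolev norms with $\ell p>n$, which bound a Hölder constant, and they fail if the algorithm can obtain exact function values.

Section 2 fixes the model and adapts the algorithm of [8] to it. Section 3 proves the theorem on closed sets of objectives from which the other results follow. Section 4 treats finitely many parameters. Section 5 gives examples that delimit the results.

## 2 Algorithms and a priori information

### 2.1 The class of objectives

Throughout, $\mathcal F$ is a linear space of Lipschitz functions on $\mathcal D$ that contains the constants and is closed under multiplication by $C^\infty$ functions. Examples are the spaces of all Lipschitz, all $C^1$ or all $C^\infty$ functions. We give $\mathcal F$ a norm

$$\|g\|=\max_{x\in\mathcal D}|g(x)|+[g],$$

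where $[\,\cdot\,]$ is a seminorm. Topological notions for objectives are always relative to this normed space. The map $g\mapsto g^*$ is continuous.

Let $B(z;\rho)$ be the closed Euclidean ball with center $z$ and radius $\rho$. Fix a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ that equals one on $B(0;1/2)$ and vanishes outside $B(0;1)$. Set $\chi_{z,\rho}(x)=\chi((x-z)/\rho)$. We always assume the following.

**Property 1** *The space $\mathcal F$ is separable, and $[g\chi_{z,\rho}]\to0$ as $\rho\to0$, for every $g\in\mathcal F$ and $z\in\operatorname{Int}(\mathcal D)$.*

The main case is the uniform norm, $[\,\cdot\,]=0$, for which Property 1 always holds. It also holds if $\mathcal F=C^\ell(\mathcal D)$ and $[\,\cdot\,]$ is the Sobolev norm of $W^{\ell,p}$ with $\ell p<n$, because then $[g\chi_{z,\rho}]=O(\rho^{n/p-\ell})$.

### 2.2 The class of algorithms

At step $k\ge1$ an algorithm chooses a point $x_k\in\mathcal D$ and a tolerance $\eta_k>0$, as functions of the earlier answers and possibly of a random seed. It receives the answer $o(x_k,\eta_k)$. Here $o$ is an *oracle for $f$*, that is, a Borel map with

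$$|o(x,\eta)-f(x)|\le\eta .$$

Points may be repeated. In the randomized case the choices are assumed to be measurable.

**Definition 1** An algorithm *localizes* $f$ if, for every oracle for $f$, the limit (2) holds with probability greater than $1/2$. A set $F\subseteq\mathcal F$ is *localizable* if one algorithm localizes all its members. A map $\Phi:\mathcal F\to\mathbb R^m$ is *sufficient on* $W\subseteq\mathcal F$ if $W\cap\Phi^{-1}(y)$ is localizable for every $y$. It is *sufficient* if this holds for $W=\mathcal F$.

Thus the algorithm may depend on the exact value of $\Phi(f)$ in an arbitrary way.

Our necessary conditions also cover algorithms that achieve (2) almost surely under independent Gaussian noise of variance $\sigma^2>0$. Such an algorithm can be simulated by taking $\eta_k=2^{-k-2}\sigma$ and adding artificial noise to the answers. The simulated and the true run can be coupled so that they differ with probability at most $\sum_k\eta_k/\sigma=1/4$.

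### 2.3 A partition scheme for a known optimal value

The following scheme is essentially Choice 3 of [8], with exponent $p=2$. We include it only to cover Lipschitz objectives and inexact values. For a hyperinterval $\mathcal D^i$, let $d^i$ be the length of its diagonal, let $v^i$ be the answer obtained at its center with tolerance $d^i$, and set

$$R^i=v^i-f^*-\sqrt{d^i}.$$

**Known-value algorithm (KVA)**

**Step 0:** Start from the partition $\{\mathcal D\}$ and evaluate $f$ at the center of $\mathcal D$.

**Step 1:** If $\min_iR^i<0$, select a hyperinterval attaining this minimum. Otherwise select one with the largest diagonal.

**Step 2:** Divide it into $2^n$ congruent parts by halving each edge, evaluate $f$ at their centers, and go to Step 1.

**Proposition 1** *Algorithm KVA localizes every Lipschitz function whose optimal value it is given.*

*Proof* Let $L$ be a Lipschitz constant of $f$, and take $\bar d>0$ with $(L+1)\sqrt{\bar d}<1$. A hyperinterval that contains a global minimizer and has $d^i\le\bar d$ satisfies $R^i\le(L+1)d^i-\sqrt{d^i}<0$. Hence the second alternative of Step 1 selects only diagonals larger than $\bar d$.

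No hyperinterval is selected twice, so the selected diagonals tend to zero. Eventually, therefore, every selected hyperinterval has $R^i<0$, and on it $f\le f^*+\sqrt{d^i}+(L+1)d^i$. This gives (2). □

## 3 Persistent optimal values

A priori information amounts to a set $F$ that is known to contain the objective. We first say when an optimal value occurs in $F$ in a robust way.

A *$\nu$-family* in a normed space $X$ is a continuous map $c:[0,1]^\nu\to X$. Any other box may serve as the parameter domain. Families carry the uniform distance, and $c$ *meets* a set $G$ if $c(s)\in G$ for some $s$.

**Definition 2** A set $G\subseteq X$ is *persistent* if, for some $\nu\ge0$, there is a nonempty open set of $\nu$-families all of which meet $G$. A number $a$ is a *persistent optimal value* of $F\subseteq\mathcal F$ if the set
$$F_a=\{f\in F: f^*=a\}$$
is persistent.

The closed sets that are not persistent are the $Z$-sets of infinite-dimensional topology, see [3]. Persistence passes to supersets and is preserved by homeomorphisms of $X$.

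The Poincaré–Miranda theorem [7] states that a continuous map $[0,1]^\nu\to\mathbb R^\nu$ has a zero if, for each $i$, its $i$-th component is negative on the face $s_i=0$ and positive on the face $s_i=1$. These sign conditions survive small perturbations, which gives the following criterion.

**Sign test** *Let $\Psi:X\to\mathbb R^\nu$ be continuous, and let $c$ be a $\nu$-family with values in an open set $O$. If $\Psi\circ c$ satisfies the sign conditions, then $O\cap\Psi^{-1}(0)$ is persistent.*

### 3.1 Changes that an algorithm cannot detect

The next proposition combines two known ideas. One is the hidden well of [16,17]. The other, familiar from [2], is that an algorithm cannot exclude a small change in a region that it samples only finitely often.

**Proposition 2** *Suppose that an algorithm localizes $f$, and let $U$ be a neighborhood of $X^*(f)$ in $\mathcal D$. There exist $\eta>0$ and a countable set $C\subset\mathcal D$ with the following property. Let $Z\subset\mathcal D\setminus(C\cup X^*(f))$ be finite, and put $\mathcal D_\rho=\mathcal D\setminus\bigcup_{z\in Z}B(z;\rho)$. For all sufficiently small $\rho>0$, the algorithm localizes no $g\in\mathcal F$ such that*

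$$g=f\ \text{ on } \mathcal D_\rho\cap U,\qquad |g-f|\le\eta\ \text{ on }\mathcal D_\rho,\qquad \inf_{\mathcal D_\rho}g>g^*. \tag{3}$$

*Proof* Run the algorithm with the oracle that returns the exact values of $f$. When (2) holds, only finitely many $k$ have $x_k\notin U$. Hence, for some $\eta>0$, the event

$$E=\{\text{(2) holds, and }\eta_k\ge\eta\text{ whenever }x_k\notin U\}$$

has probability greater than $1/2$.

Let $C$ be the countable set of points that equal some $x_k$ with positive probability. On $E$, almost surely, no point of $Z$ is a trial point or an accumulation point of trial points. So, for small $\rho$, the event $E_\rho=E\cap\{x_k\in\mathcal D_\rho\text{ for all }k\}$ also has probability greater than $1/2$.

Let $g$ satisfy (3). Consider the oracle for $g$ that returns $f(x)$ whenever this is within the requested tolerance of $g(x)$, and returns $g(x)$ otherwise. For every seed in $E_\rho$, induction on $k$ shows that the run on $g$ coincides with the run on $f$. Its trial points lie in $\mathcal D_\rho$, so $\inf_k g(x_k)>g^*$. Thus (2) fails for $g$ with probability greater than $1/2$. □

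### 3.2 Closed sets of objectives

We now prove the main result. It requires no structure of $F$ other than closedness.

**Theorem 1** *A closed localizable set $F\subseteq\mathcal F$ has at most countably many persistent optimal values.*

*Proof* Fix an algorithm that localizes all members of $F$, and suppose that there are uncountably many persistent optimal values. We shall perturb a family until it misses one of the corresponding sets $F_a$. The difficulty is that the minimizers jump as the parameter varies. We deal with it by induction on the number of tied wells.

*Part 1: one open set of families.* For each $\nu$, the space of $\nu$-families in $\mathcal F$ has a countable base. Hence there are an integer $\nu$, a nonempty open set $\mathcal U$ of $\nu$-families and an uncountable set $A_0\subseteq\mathbb R$ such that

$$\text{every family in }\mathcal U\text{ meets }F_a,\quad\text{for every }a\in A_0. \tag{4}$$

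Let $\Omega$ be the union of the open intervals that contain at most countably many points of $A_0$. Then $\Omega\cap A_0$ is countable. Remove from $A_0$ the points of $\Omega$ and the right endpoints of the components of $\Omega$, and call the rest $A$. Only countably many points are removed, so $A\neq\emptyset$. If $a\in A$, every interval $(a-\epsilon,a)$ contains uncountably many points of $A_0$. Therefore

$$(a-\epsilon,a)\cap A\ne\emptyset\quad\text{for all }a\in A,\ \epsilon>0. \tag{5}$$

*Part 2: a family with finitely many wells.* By piecewise linear interpolation, $\mathcal U$ contains a family $c$ with values in a finite-dimensional subspace. Take $\delta>0$ such that every family within $2\delta$ of $c$ belongs to $\mathcal U$. By uniform continuity of $(s,x)\mapsto c(s)(x)$, there are distinct interior points $z_1,\dots,z_N$ with $\min_i c(s)(z_i)\le c(s)^*+\delta$ for all $s$. Put

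$$\lambda_i(s)=c(s)(z_i)-\delta,\qquad \mu(s)=\min_i\lambda_i(s)\le c(s)^*,$$

$$b(s)=c(s)+\sum_{i=1}^N\big(\lambda_i(s)-c(s)\big)\chi_{z_i,\rho_0}.$$

Choose $\rho_0$ so small that the balls $B(z_i;\rho_0)$ are disjoint and lie in $\mathcal D$, and that $\|b(s)-c(s)\|\le2\delta$ for all $s$. The last requirement can be met because, as $\rho_0\to0$, the uniform norm of $b(s)-c(s)$ tends to $\delta$ and its seminorm tends to zero by Property 1. Both limits are uniform in $s$, since the functions $\lambda_i(s)-c(s)$ form a bounded subset of a finite-dimensional space.

Thus $b\in\mathcal U$. With $U_i=B(z_i;\rho_0/2)$ we have

$$b(s)\ge\mu(s)\ \text{ on }\mathcal D,\qquad b(s)=\lambda_i(s)\ \text{ on }U_i. \tag{6}$$

Call $u\in\mathcal F$ *admissible* if $X^*(u)$ lies in $\bigcup_i\operatorname{Int}(U_i)$ and meets every $U_i$. Let $J(s)=\{i:\lambda_i(s)=\mu(s)\}$. For admissible $u$, (6) gives

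$$(b(s)+u)^*=\mu(s)+u^*,\qquad X^*(b(s)+u)=X^*(u)\cap\bigcup_{i\in J(s)}U_i. \tag{7}$$

A small negative multiple $u_0$ of $\sum_i\chi_{z_i,\rho_0/4}$ is admissible and satisfies $b+u_0\in\mathcal U$. Fix $\bar\mu$ with $\bar\mu+u_0^*\in A$, and define the compact sets

$$S_j=\{s:\ \mu(s)=\bar\mu,\ |J(s)|\ge j\},\qquad j=1,\dots,N+1 .$$

*Part 3: the induction.* We claim that, for every $j$, there is an admissible $u$ such that

$$b+u\in\mathcal U,\qquad \bar\mu+u^*\in A,\qquad b(s)+u\notin F\ \text{ for all }s\in S_j. \tag{8}$$

For $j=1$ the claim contradicts (4). Indeed, by (7), the members of $b+u$ with optimal value $\bar\mu+u^*$ are exactly those with $s\in S_1$.

For $j=N+1$ the set $S_j$ is empty, and $u_0$ satisfies (8). Suppose that $u$ satisfies (8) for $j+1$. Write $f_s=b(s)+u$, and consider the compact set

$$T=\{s\in S_j: f_s\in F\}.$$

Let $s\in T$. Since $s\notin S_{j+1}$, we have $|J(s)|=j$. By (7), the set $\bigcup_{i\in J(s)}U_i$ is a neighborhood of $X^*(f_s)$. Apply Proposition 2 to $f_s$ and this neighborhood, obtaining $\eta_s$ and $C_s$.

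For $s'\in S_j$ near $s$ we have $J(s')\subseteq J(s)$ and $|J(s')|\ge j$, so $J(s')=J(s)$. Hence $s$ has a relatively open neighborhood $V_s$ in $S_j$ such that, for $s'\in V_s$,

$$b(s')=b(s)=\bar\mu\ \text{ on }\bigcup_{i\in J(s)}U_i,\qquad |b(s')-b(s)|\le\eta_s\ \text{ on }\mathcal D. \tag{9}$$

Choose a finite set $T_0\subseteq T$ such that the sets $V_s$, $s\in T_0$, cover $T$. The set $K=S_j\setminus\bigcup_{s\in T_0}V_s$ is compact, and $f_s\notin F$ for $s\in K$. Since $F$ is closed and $\mathcal U$ is open, (5) provides $\epsilon>0$ such that $\bar\mu+u^*-\epsilon\in A$ and

$$\|u'-u\|\le3\epsilon\quad\Longrightarrow\quad b+u'\in\mathcal U\ \text{ and }\ b(s)+u'\notin F\text{ for all }s\in K. \tag{10}$$

We now dig a well in every $U_i$. The function $u$ equals $u^*$ somewhere inside $U_i$ and exceeds $u^*$ on the boundary of $U_i$. So the open set

$$O_i=\{x\in\operatorname{Int}(U_i):\ u^*<u(x)<u^*+\epsilon\}$$

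is nonempty. Pick $\zeta_i\in O_i$ outside the countable set $\bigcup_{s\in T_0}C_s$. By (7), no $\zeta_i$ minimizes any $f_s$.

Take $\rho$ so small that $B(\zeta_i;\rho)\subset O_i$ for all $i$, that $\sum_i[\chi_{\zeta_i,\rho}]\le1/2$, and that Proposition 2 applies with $Z=\{\zeta_1,\dots,\zeta_N\}$ to every $f_s$, $s\in T_0$. By the intermediate value theorem, there is $\alpha_i\in(0,2\epsilon)$ for which the minimum of $u-\alpha_i\chi_{\zeta_i,\rho}$ on $B(\zeta_i;\rho)$ is exactly $u^*-\epsilon$. Set

$$u'=u-\sum_{i=1}^N\alpha_i\chi_{\zeta_i,\rho}.$$

All the new wells reach the same level, so $u'$ is admissible and $(u')^*=u^*-\epsilon$. Moreover $\|u'-u\|\le3\epsilon$. In view of (10), it remains to show that $g=b(s')+u'\notin F$ when $s'\in V_s$ and $s\in T_0$.

Outside the balls $B(\zeta_i;\rho)$ we have $g=b(s')+u$. Hence (9) gives the first two conditions in (3), with $f=f_s$ and $\eta=\eta_s$. On the same set, (7) gives $g\ge\bar\mu+u^*=g^*+\epsilon$, which is the third condition. The algorithm therefore does not localize $g$, and $g\notin F$. Thus $u'$ satisfies (8) for $j$, and the claim follows. □

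## 4 Information given by finitely many parameters

### 4.1 A single parameter

For one parameter, Theorem 1 yields a complete classification.

**Theorem 2** *A continuous map $\Phi:\mathcal F\to\mathbb R$ is sufficient if and only if there is a strictly monotone function $\varphi$ such that $\Phi(f)=\varphi(f^*)$ for all $f\in\mathcal F$.*

*Proof* Such a map is sufficient by Proposition 1. Conversely, let $\Phi$ be sufficient, and suppose that $g_0^*=g_1^*=a$ and $\Phi(g_0)<y<\Phi(g_1)$. Put $g_s=(1-s)g_0+sg_1$ and

$$c(s,t)=g_s-g_s^*+t,\qquad 0\le s\le1,\quad |t-a|\le\tau .$$

Then $c(s,t)^*=t$. If $\tau>0$ is small, $\Phi(c(0,t))<y<\Phi(c(1,t))$ for all these $t$. The sign test, applied to $g\mapsto(\Phi(g)-y,\ g^*-a')$, shows that every $a'\in(a-\tau,a+\tau)$ is a persistent optimal value of $\Phi^{-1}(y)$. This contradicts Theorem 1.

Hence $\Phi(f)=\varphi(f^*)$ for some $\varphi$, which is continuous because it is the restriction of $\Phi$ to the constants. Suppose that $\varphi(a')=\varphi(a)$ with $a'<a$. Take a nonconstant $f$ with $f^*=a$, and apply Proposition 2 to it, with $U=\mathcal D$ and a single point $\zeta\notin C\cup X^*(f)$. For small $\rho$, choose $\alpha$ so that $g=f-\alpha\chi_{\zeta,\rho}$ has $g^*=a'$. Then $g$ satisfies (3) and $\Phi(g)=\Phi(f)$, a contradiction. So $\varphi$ is injective, and therefore strictly monotone. □

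### 4.2 Several parameters fixed in advance

With two or more parameters, $f^*$ need not be a global function of a sufficient $\Phi$ (Example 1 below). The appropriate statement is local. For $h=(h_1,\dots,h_r)\in\mathcal F^r$ and $t\in\mathbb R^r$, write $t\cdot h=\sum_it_ih_i$.

**Definition 3** A continuous map $\Phi:\mathcal F\to\mathbb R^m$ is *regular at $f$* if there are a neighborhood $V$ of $f$, a subvector $\Phi'$ of $r\ge0$ components of $\Phi$, directions $h\in\mathcal F^r$ and a cube $Q=[-\tau,\tau]^r$, $\tau>0$, such that

(i) on $V$, the map $\Phi$ is a function of $\Phi'$;

(ii) for every $g\in V$, the map $t\mapsto\Phi'(g+t\cdot h)$ is injective on $Q$.

In words, the parameters can be varied independently once the redundant ones are deleted. No derivatives are required. For $r=0$, the cube $Q$ is a point with empty boundary.

**Theorem 3** *Let $\Phi:\mathcal F\to\mathbb R^m$ be continuous and regular at $f$. Then $\Phi$ is sufficient on some neighborhood of $f$ if and only if $g^*$ is a function of $\Phi(g)$ on some neighborhood of $f$.*

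*Proof* The "if" part follows from Proposition 1. For the converse, we may assume that $V$ is a closed ball about $f$ on which $\Phi$ is sufficient, and that $f+t\cdot h\in\operatorname{Int}(V)$ for $t\in Q$. By (ii) and compactness, there is a smaller ball $V'$ about $f$ such that, for all $g,g'\in V'$,

$$g+t\cdot h\in\operatorname{Int}(V)\ \ (t\in Q),\qquad \Phi'(g+t\cdot h)\ne\Phi'(g')\ \ (t\in\partial Q). \tag{11}$$

Suppose that $g_0,g_1\in V'$ satisfy $\Phi(g_0)=\Phi(g_1)$ and $g_0^*<g_1^*$. Put $y'=\Phi'(g_0)$. The set $F=\{g\in V:\Phi'(g)=y'\}$ is closed, and it is localizable by (i). Fix $a\in(g_0^*,g_1^*)$, and define on $Q\times[0,1]$

$$c(t,s)=(1-s)g_0+sg_1+t\cdot h,\qquad G(t,s)=\big(\Phi'(c(t,s))-y',\ c(t,s)^*-a\big).$$

By (11) and (ii), the only boundary points at which the first block of $G$ vanishes are $(0,0)$ and $(0,1)$. The last component of $G$ is negative at the former and positive at the latter. We can therefore deform the last component linearly into $s-1/2$ without creating a zero on the boundary. By (11), we can then replace $c(t,s)$ by $c(t,\theta s)$ and let $\theta$ decrease from one to zero, again without boundary zeros.

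The resulting map $(t,s)\mapsto(\Phi'(g_0+t\cdot h)-y',\ s-1/2)$ is continuous and injective, and it vanishes at an interior point. Such a map has Brouwer degree $\pm1$ at zero [9], and hence so does $G$. The degree is unchanged by small perturbations, so every family close to $c$ meets $F_a$. Thus every $a\in(g_0^*,g_1^*)$ is a persistent optimal value of $F$, contrary to Theorem 1. □

The next proposition shows that regularity is typical for information of the form

$$\Phi(f)=\Gamma\big(\kappa_1(f),\dots,\kappa_q(f)\big), \tag{12}$$

where $\Gamma:\mathbb R^q\to\mathbb R^m$ is $C^1$ and each $\kappa_i:\mathcal F\to\mathbb R$ is continuous and convex. This form covers point values, integrals, Fourier coefficients, $L^p$ norms, maxima and minima over subsets, moduli of continuity at given scales, distances from convex classes, and their smooth combinations.

**Proposition 3** *A map of the form (12) is regular on an open dense subset of $\mathcal F$.*

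*Proof* Openness follows from the definition. Let $W$ be a nonempty open set. Call $(g,h)$ a *smooth pair* if $g\in W$, $h$ is a finite list of directions, and every function $t\mapsto\kappa_i(g+t\cdot h)$ is differentiable at zero. Let $r$ be the largest rank of the Jacobian of $t\mapsto\Phi(g+t\cdot h)$ at zero, over all smooth pairs. Choose a smooth pair $(f,h)$ with $h\in\mathcal F^r$, and a subvector $\Phi'$ of $r$ components whose Jacobian $M$ for this pair is invertible. We show that $\Phi$ is regular at $f$.

Suppose that finite convex functions on $\mathbb R^r$ converge pointwise to one that is differentiable at zero. Then their subgradients at points tending to zero converge to its gradient [14, Theorem 24.5]. Consequently, there are a ball $V$ about $f$ and a cube $Q$ such that, for $g\in V$, we have $g+t\cdot h\in W$ on $Q$, and the Lipschitz map

$$t\mapsto t-M^{-1}\Phi'(g+t\cdot h)$$

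has derivative of norm at most $1/2$ almost everywhere on $Q$. Here $\mathbb R^r$ carries the maximum norm. This map has Lipschitz constant at most $1/2$, which proves (ii).

By the contraction principle, after shrinking $V$, there is an open ball $Y\supseteq\Phi'(V)$ such that $\Phi'(g+t\cdot h)=w$ has exactly one solution $t\in Q$ for all $g\in V$ and $w\in Y$. Fix $g_0,g_1\in V$, put $g_s=(1-s)g_0+sg_1$, and let $t(s,w)$ be the solution for $g=g_s$. The change of variables $(s,w)\mapsto(s,t(s,w))$ is Lipschitz and has a Lipschitz inverse, so it preserves null sets in both directions.

The convex functions $(s,t)\mapsto\kappa_i(g_s+t\cdot h)$ are differentiable almost everywhere. By the chain rule and the maximality of $r$, the Lipschitz map

$$H(s,w)=\Phi\big(g_s+t(s,w)\cdot h\big)$$

has a Jacobian of rank at most $r$ almost everywhere. But $r$ of its components are the coordinates of $w$. Hence $\partial H/\partial s=0$ almost everywhere, and $H$ does not depend on $s$. If $\Phi'(g_0)=\Phi'(g_1)=w$, then $t(0,w)=t(1,w)=0$, and so $\Phi(g_0)=\Phi(g_1)$. This proves (i). □

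Theorem 3 and Proposition 3 together give the following.

**Corollary 1** *If a map $\Phi$ of the form (12) is sufficient, then every objective in an open dense subset of $\mathcal F$ has a neighborhood on which the optimal value is a function of $\Phi$.*

### 4.3 Parameters chosen adaptively

We now drop regularity, and we allow the choice of each parameter to depend on the values of the earlier ones. We call $\Phi(f)=(y_1,\dots,y_m)$ *adaptive continuous information* if $m$ is fixed and

$$y_j=\phi_j(f;y_1,\dots,y_{j-1}),\qquad j=1,\dots,m,$$

where $\phi_j$ is continuous in $f$ and depends arbitrarily on its other arguments. Every set $\Phi^{-1}(y)$ is then closed, and every continuous map $\mathcal F\to\mathbb R^m$ is of this type. Such information can be very powerful: $\lceil\log_2N\rceil+1$ adaptive continuous measurements recover any vector of $\mathbb R^N$ to any prescribed accuracy [6].

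To use Theorem 1 we must know that some level set of $\Phi$ has a persistent optimal value. This follows from a slicing argument. It is a one-dimensional case of the selection technique of Uspenskij [18], see also [3], and we give a direct proof.

**Proposition 4** *Let $X$ be a normed space, and let $G\subseteq X\times\mathbb R$ be closed and persistent. Then some section $G^w=\{x:(x,w)\in G\}$ is persistent in $X$.*

*Proof* Suppose that no section is persistent. Let $(c,\omega)$ be a $\nu$-family in $X\times\mathbb R$, and let $\mathcal B$ be an arbitrarily small open ball about $c$ in the space of $\nu$-families in $X$. Call $c'\in\mathcal B$ *good for $w$* if it does not meet $G^w$. Every $w$ has a good family. Since $G$ is closed, the good pairs $(c',w)$ form an open set.

Two families that are good for $w$ can be joined by a path of families that are good for $w$. Indeed, the segment between them is a $(\nu+1)$-family, so it can be approximated arbitrarily well by one that does not meet $G^w$. By openness, short segments of good families connect the ends of the approximation to the two given families.

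Let an interval $[w_0,w_P]$ contain the range of $\omega$. By compactness, it has a subdivision $w_0<\dots<w_P$ and families $c_1,\dots,c_P$ such that $c_i$ is good on all of $[w_{i-1},w_i]$. Join $c_i$ to $c_{i+1}$ by a path of families that are good for $w_i$. The path is compact, so all its members are good on a short interval to the right of $w_i$. Traversing the path over that interval, we obtain a continuous map $\gamma:[w_0,w_P]\to\mathcal B$ such that $\gamma(w)$ is good for $w$.

The family $s\mapsto\big(\gamma(\omega(s))(s),\ \omega(s)\big)$ does not meet $G$, and it is as close to $(c,\omega)$ as we wish. Hence $G$ is not persistent, a contradiction. □

**Proposition 5** *Let $\Phi$ be adaptive continuous information. For every $f\in\mathcal F$ and $\delta>0$, there is $y\in\mathbb R^m$ such that the set*

$$\{g\in\mathcal F:\ \|g-f\|\le\delta,\ g^*=f^*,\ \Phi(g)=y\} \tag{13}$$

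*is persistent.*

*Proof* Let $G_0=\{g:\|g-f\|\le\delta,\ g^*=f^*\}$. Apply the sign test to the map $(g,t)\mapsto(g^*-f^*,t)$ and the family $(t_0,t)\mapsto(f+t_0,t)$, defined on a small cube about the origin of $\mathbb R^{m+1}$. It shows that $G_0\times\{0\}$ is persistent in $\mathcal F\times\mathbb R^m$.

Suppose that $y_1,\dots,y_{j-1}$ and a closed set $G_{j-1}$ have been chosen, with $G_{j-1}\times\{0\}$ persistent in $\mathcal F\times\mathbb R^{m-j+1}$. Write $\phi=\phi_j(\,\cdot\,;y_1,\dots,y_{j-1})$. Adding $\phi(g)$ to the last coordinate is a homeomorphism of $\mathcal F\times\mathbb R^{m-j+1}$. So the closed set

$$\{(g,0,\phi(g)):g\in G_{j-1}\}\subseteq(\mathcal F\times\mathbb R^{m-j})\times\mathbb R$$

is persistent. Proposition 4 gives $y_j$ such that, with $G_j=\{g\in G_{j-1}:\phi(g)=y_j\}$, the set $G_j\times\{0\}$ is persistent in $\mathcal F\times\mathbb R^{m-j}$. After $m$ steps, $G_m$ is the set (13). □

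**Theorem 4** *Let $\Phi$ be adaptive continuous information that is sufficient, and let $A(y)$ be the set of persistent optimal values of $\Phi^{-1}(y)$. Then*

(i) *$A(y)$ is at most countable for every $y$;*

(ii) *for every $a\in\mathbb R$, the objectives $g$ with $g^*=a$ and $a\in A(\Phi(g))$ are dense among those with optimal value $a$.*

*Proof* Point (i) is Theorem 1 for $F=\Phi^{-1}(y)$. For point (ii), let $f^*=a$ and $\delta>0$. The set (13) is persistent, hence nonempty, and each of its members has the required properties. □

The next corollary rules out every finite continuous description of the shape of the objective.

**Corollary 2** *Let $\Phi$ be adaptive continuous information.*

(i) *If $\Phi(f+t)=\Phi(f)$ for all $f\in\mathcal F$ and $t\in\mathbb R$, then $\Phi$ is not sufficient on any nonempty open subset of $\mathcal F$.*

(ii) *There is no map $\xi:\mathbb R^m\to\mathcal D$ such that $\xi(\Phi(f))\in X^*(f)$ for all $f\in\mathcal F$.*

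*Proof* Point (i). Suppose that $\Phi$ is sufficient on a closed ball $V$ with center $f$ and radius $2\delta$. Take $y$ from Proposition 5. For all small $|t|$, the translate of (13) by the constant $t$ is persistent and lies in $V\cap\Phi^{-1}(y)$. This closed localizable set then has an interval of persistent optimal values, contrary to Theorem 1.

Point (ii). The map $f\mapsto\Phi(f-f^*)$ is adaptive continuous information that ignores additive constants. If $\xi$ existed, this map would be sufficient, since the algorithm could always evaluate at $\xi(y)$. This contradicts point (i). □

## 5 Limiting examples and conclusions

Fix a point $\bar x\in\mathcal D$. We use the standard fact that a known bound $|f(x)-f(x')|\le L|x-x'|^\alpha$, with $\alpha>0$, permits localization. It suffices to select, in Algorithm KVA, a hyperinterval with the least value of $v^i-d^i-L(d^i)^\alpha$. This value is at most $f^*$, and the selected diagonals tend to zero.

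**Example 1** (countably many candidates) Every countable set $\{a_j\}$ occurs in Theorem 1. Choose distinct integers $b_j>a_j$, and let

$$F=\bigcup_j\{f\in\mathcal F: f^*=a_j,\ f(\bar x)=b_j\}.$$

This set is closed, and each $a_j$ is persistent by the sign test. One evaluation at $\bar x$ with tolerance $1/3$ identifies $j$, after which Algorithm KVA applies.

Similarly, $\Phi(f)=(f^*+f(\bar x),\ \sin f(\bar x))$ is sufficient, because its second component and one accurate enough evaluation determine $f(\bar x)$. Yet $f^*$ is not a global function of $\Phi(f)$.

**Example 2** (the exceptional set) Let $\beta_L(f)$ be the uniform distance from $f$ to the functions with Lipschitz constant at most $L$. The map $\Phi(f)=(\beta_1(f),\ \beta_1(f)f^*)$ has the form (12). It is sufficient, since it reveals either $f^*$ or a Lipschitz constant. It vanishes on all constants, so the open dense set in Corollary 1 cannot be replaced by $\mathcal F$.

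**Example 3** (the number of parameters) Asking for $\beta_1(f),\beta_2(f),\dots$ until a zero appears yields a Lipschitz constant after finitely many continuous measurements, all of which ignore additive constants. So $m$ must be fixed in Corollary 2(i).

**Example 4** (the norm) The least Lipschitz constant is sufficient and ignores additive constants, so continuity cannot be dropped. Property 1 cannot be dropped either. Let $\mathcal F=C^\ell(\mathcal D)$, and let $[\,\cdot\,]$ be the $W^{\ell,p}$ norm with $\ell p>n$. Then $\Phi(f)=[f-f^*]$ is continuous and ignores additive constants. It bounds a Hölder constant by the Sobolev embedding theorem, so it is sufficient.

**Example 5** (the tolerances) If exact evaluations are allowed, then $\Phi(f)=f(\bar x)-f^*$ reveals $f^*$ after one trial. Hence positive tolerances are essential in Theorem 2 and Corollary 2(i).

Within our model, the hypothesis of the first strategy in [8] cannot be exchanged for another of the same kind: up to a change of scale, the optimal value is the only continuous scalar that permits localization. The loss of localization in the second strategy of [8] is also unavoidable. By Corollary 2, it is not cured by an arbitrarily accurate estimate of $f^*$, even together with any fixed number of continuous descriptors of the shape of $f$. We leave open the critical Sobolev case $\ell p=n$, and the classification of sufficient information when function values are exact.
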